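\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\Td}{\mathbf{Td}}\newcommand{\It}{\mathbf{It}}
\newcommand{\Sd}{\mathbf{Sd}}\newcommand{\Psd}{\mathbf{Psd}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ex}{\mathbf{Ex}}\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\TdEx}{\Td\Ex}\newcommand{\TdBc}{\Td\Bc}
\newcommand{\ItEx}{\It\Ex}\newcommand{\ItBc}{\It\Bc}
\newcommand{\SdEx}{\Sd\Ex}\newcommand{\SdBc}{\Sd\Bc}
\newcommand{\GEx}{\G\Ex}\newcommand{\GBc}{\G\Bc}
\newcommand{\X}{\mathcal{X}}\newcommand{\Y}{\mathcal{Y}}

\title{Learning Languages with Almost Correct Decision Procedures:\\ A Complete Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

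\begin{document}
\maketitle

\begin{abstract}
A learner of decidable languages may conjecture enumerators ($W$-indices) or decision procedures ($C$-indices). Berger et al.\ proved a hierarchy for exact learning, according to when the conjectures must be $C$-indices. We extend it to learning with any bounded, or merely finite, number of errors. We determine every inclusion among the resulting infinitely many criteria, for all five settings of the hierarchy, for syntactic and semantic convergence, and for transductive, iterative, set-driven and full-information learners.

The two lower gaps of the hierarchy survive all these relaxations. The top gap does not. With full information, decision procedures are as powerful as enumerators exactly when convergence is semantic and the number of errors is finite but unbounded. For set-driven learners the gap remains even then.
\end{abstract}

\noindent\textbf{Keywords:} inductive inference, learning from text, characteristic index, anomalies, memory restrictions

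\section{Introduction}

In the model of \citet{Gold67}, a learner reads a listing of a language $L\subseteq\N$ and keeps conjecturing programs for it. It succeeds in the \emph{explanatory} sense ($\Ex$) if it settles on one correct program, and in the \emph{behaviorally correct} sense ($\Bc$) if almost all of its programs are correct. Tolerating a few errors, called \emph{anomalies}, can make a task solvable. For instance, no learner identifies all sets that miss at most one number, yet the constant guess $\N$ is wrong at most once on each of them.

Conjectures are usually enumerators, or $W$-indices. \citet{B20a} study programs for characteristic functions, or $C$-indices, instead. They distinguish five settings, which we call \emph{levels} and order as $A<R<I<C<W$.
\begin{center}
\begin{tabular}{cll}
Level & Their notation & Requirement\\\hline
$A$ & $\tau(\mathbf{CInd})\Ex_C$ & $C$-indices on all inputs\\
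$R$ & $\mathcal R\mathbf{CInd}\Ex_C$ & as for $I$, with a total learner\\
$I$ & $\mathbf{CInd}\Ex_C$ & $C$-indices on inputs from target languages\\
$C$ & $\Ex_C$ & decision procedures in the limit\\
$W$ & $\Ex_W$ & enumerators in the limit
\end{tabular}
\end{center}
Their main result is a map of exact explanatory learning at these levels, for transductive ($\Td$), iterative ($\It$), set-driven ($\Sd$), partially set-driven ($\Psd$) and full-information ($\G$) learners. With full information, $R$ and $I$ coincide and the other three steps are strict. A second map compares $\Ex$ with $\Bc$ at level $C$.

We ask which of these differences can be overcome by tolerating anomalies, and at what price. We write, for example, $\SdBc^c_\ell$ for the collection of classes of decidable languages that a set-driven learner $\Bc$-learns at level $\ell$ with $c$ anomalies. Here $c\in\N\cup\{*\}$, and $*$ means finitely many. Our main theorem answers the question in full for four modes of presentation.

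\begin{theorem}\label{main}
All statements in Figure~\ref{map} hold. Let $\X$ and $\Y$ be any two criteria of the form $\beta\Ex^c_\ell$ or $\beta\Bc^c_\ell$ with $\beta\in\{\Td,\It,\Sd,\G\}$. Then $\X\subseteq\Y$ if and only if this follows from \textup{(I0)--(I6)} by transitivity.
\end{theorem}

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{0.86\textwidth}|}\hline
(I0) & Every criterion grows with $c$ and with $\ell$. For fixed $c$ and $\ell$,\newline
$\TdEx\subseteq\TdBc\subseteq\ItEx\subseteq\SdEx\subseteq\SdBc\subseteq\GBc=\ItBc$ and\newline
$\SdEx\subseteq\GEx\subseteq\GBc$.\newline
Levels $R$ and $I$ coincide for $\SdBc$, $\GEx$ and $\GBc$, and $\TdBc^c_I\subseteq\ItEx^c_R$.\\
(I1) & $\SdEx^{2a}_\ell\subseteq\SdBc^a_\ell$ and $\GEx^{2a}_\ell\subseteq\GBc^a_\ell$\\
(I2) & $\GBc^a_\ell\subseteq\GEx^{2a}_\ell$ and $\GEx^*_\ell\subseteq\SdEx^*_\ell$, both for $\ell\in\{A,I\}$\\
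(I3) & $\SdBc^a_A\subseteq\SdEx^{2a}_A$ and $\SdBc^0_I\subseteq\SdEx^0_C$\\
(I4) & $\TdBc^0_A\subseteq\TdEx^0_A$ and $\TdBc^0_C\subseteq\TdEx^0_I$\\
(I5) & $\GBc^*_W\subseteq\GBc^*_C$ and $\GBc^*_W\subseteq\SdBc^*_W$\\
(I6) & $\SdBc^a_W,\ \GEx^a_W,\ \GBc^a_C,\ \GEx^*_C\subseteq\SdBc^*_C$\\\hline
(S1) & $\TdEx^{a+1}_A\not\subseteq\GEx^a_W$ and $\TdEx^{2a+1}_A\not\subseteq\GBc^a_W$\\
(S2) & $\TdEx^0_R\not\subseteq\GBc^*_A$\\
(S3) & $\ItEx^0_C,\ \TdEx^1_C,\ \TdEx^0_W\not\subseteq\GBc^*_I$\\
(S4) & $\TdEx^0_W\not\subseteq\GBc^a_C$ and $\TdEx^0_W\not\subseteq\GEx^*_C$\\
(S5) & $\TdEx^0_I\not\subseteq\TdBc^*_R$\\
(S6) & $\ItEx^0_I\not\subseteq\SdEx^*_R$ and $\GEx^0_C\not\subseteq\SdEx^*_W$\\
(S7) & $\SdBc^0_I\not\subseteq\SdEx^a_I$ and $\SdBc^1_I\not\subseteq\SdEx^a_W$\\
(S8) & $\SdBc^0_C,\ \SdBc^*_A\not\subseteq\GEx^*_W$\\
(S9) & $\TdBc^0_R\not\subseteq\TdEx^*_R$ and $\TdBc^1_A,\ \TdBc^0_W\not\subseteq\TdEx^*_W$\\
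(S10) & $\ItEx^0_A\not\subseteq\TdBc^*_W$;\quad $\SdEx^0_A\not\subseteq\ItEx^*_W$;\quad $\GEx^0_A\not\subseteq\SdBc^a_W$\\
(S11) & $\TdEx^*_W,\ \GBc^0_W,\ \GBc^*_A\not\subseteq\SdBc^*_C$\\\hline
\end{tabular}
\caption{The map. Here $a\in\N$ and $c\in\N\cup\{*\}$, and $\ell$ is any level unless restricted. A list on the left of a relation asserts the relation for each entry.}\label{map}
\end{figure}

Most partially set-driven criteria also have a place in this map.

\begin{theorem}\label{psd}
We have $\Psd\Ex^c_\ell=\GEx^c_\ell$ for all $c$ and $\ell$. We have $\Psd\Bc^c_\ell=\GBc^c_\ell$ whenever $\ell\le I$ or $c\in\{0,*\}$.
\end{theorem}

Thus every comparison in the two maps of \citet{B20a} is part of the case $c=0$. We do not settle whether the second equality holds at levels $C$ and $W$ for positive finite $c$.

Three consequences deserve mention. First, the hierarchy holds in a much stronger form. By (S2) and (S3), semantic convergence and finitely many errors together do not bridge either of its lower gaps. Second, the top gap closes for exactly one of the full-information criteria: $\GBc^*_C=\GBc^*_W$ by (I5), and (S4) separates all others. Third, new behavior appears even without anomalies. Semantic convergence gains nothing for exact $\G$-learners at level $I$, or for exact $\Sd$-learners at level $A$, and yet
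\[\SdEx^0_I\subsetneq\SdBc^0_I\subsetneq\SdEx^0_C.\]

Anomalies in language learning, for both enumerators and decision procedures, were studied by \citet{CL82}. The classes used for (S1) and the inclusion $\GEx^{2a}_W\subseteq\GBc^a_W$ are due to them. The first part of (S8) is a translation of a theorem of \citet{CS83}. For indexed families, anomalies were studied by \citet{TZ95} and \citet{LGZ05}, and (I2) carries results of that line of work over to arbitrary classes. For exact learning at level $A$, \citet{B20b} show that semantic convergence can be made syntactic. Statement (I4) comes from \citet{B20a,B20b}. Further borrowed ideas are credited where they are used.

After the preliminaries, Section~\ref{levels} compares the levels, Section~\ref{conv} the two kinds of convergence, and Section~\ref{memory} the modes of presentation. Section~\ref{complete} shows that no inclusion is missing.

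\section{Preliminaries}

For background we refer to \citet{Rogers87} and \citet{JORS99}.

\subsection{Notation and Learning Criteria}

Let $(\varphi_p)$ be an acceptable numbering, $W_p$ the domain of $\varphi_p$, and $K$ the halting problem. A program $p$ \emph{accepts} $x$ if $\varphi_p(x)=1$ and \emph{rejects} $x$ if $\varphi_p(x)=0$. It is a \emph{$C$-index} if it accepts or rejects every number. For any $p$, the set of accepted numbers is $C_p$. We use Cantor's pairing $\langle\cdot,\cdot\rangle$ and call $\{\langle e,x\rangle:x\in\N\}$ \emph{column $e$}. Finite sets and sequences are identified with their codes, and $\max\emptyset=-1$. Recall that $\Sigma_2$ sets are c.e.\ in $K$ and that $\{e:W_e\text{ is infinite}\}$ is not $\Sigma_2$.

Throughout, $a\in\N$ and $c,d\in\N\cup\{*\}$, with $a<*$. At level $W$, a program $p$ \emph{names} $W_p$, and it is \emph{$c$-correct} for $L$ if $W_p$ and $L$ differ in at most $c$ numbers. At the other levels $p$ names $C_p$, and it is $c$-correct if $\varphi_p(x)=\chi_L(x)$ for all but at most $c$ numbers $x$. As usual, divergence counts as an error. For finite $D$, the program $\ind(D)$ is a canonical $0$-correct program for $D$.

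A \emph{text} for $L$ is a map $T\colon\N\to\N\cup\{\#\}$ whose \emph{content}, the set of numbers in its range, is $L$. Its prefix of length $n$ is $T[n]$. A finite sequence is \emph{over $L$} if its content is a subset of $L$. The set $D^{\le t}$ consists of the sequences over $D$ of length at most $t$, pauses included.

Learners are partial computable functions. After $T[n]$, a $\G$-learner outputs $h(T[n])$, a $\Psd$-learner outputs $h(\content(T[n]),n)$, and an $\Sd$-learner outputs $h(\content(T[n]))$. An $\It$-learner has an initial hypothesis and computes each new one from the previous one and the current datum. A $\Td$-learner starts with the symbol ?. On datum $x$ it switches to $h(x)$, unless $h(x)={?}$, in which case it keeps its output.

A learner $\Bc^c$-learns $L$ if, on every text for $L$, all its outputs are defined and almost all are $c$-correct. It $\Ex^c$-learns $L$ if the outputs are also eventually constant. Level $I$ requires every output on texts for $L$, other than ?, to be a $C$-index. Level $R$ requires in addition that the learner be total. Level $A$ requires a total learner whose outputs on all texts are $C$-indices or ?.\footnote{Totality at level $A$ costs nothing. It could fail only on unreachable states of an iterative learner, and padding each state with the least sequence leading to it makes reachability decidable.} We call totality at level $R$, and the condition at level $A$, the \emph{global requirement} of a criterion. All target languages are decidable.

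\subsection{Normal Forms}

We use the locking argument of \citet{BB75}; see also \citet{JORS99}. If a $\G$-learner $h$ learns $L$, then every sequence over $L$ extends to a \emph{locking sequence}. This is a $\sigma$ over $L$ such that, for all $\tau$ over $L$, the hypothesis $h(\sigma\tau)$ is $c$-correct and, in the explanatory case, equals $h(\sigma)$. For a set-driven learner, the content of such a sequence is a \emph{locking set}. A sequence $\sigma$ over a set $Z$ is \emph{stabilizing on $Z$} if $h(\sigma\tau)=h(\sigma)$ for all $\tau$ over $Z$. On a language that $h$ learns explanatorily, stabilizing sequences are locking.

Given a target $L$, a statement holds \emph{for large $(D,t)$} if there are a finite $D_0\subseteq L$ and a $t_0$ such that it holds for all finite $D$ with $D_0\subseteq D\subseteq L$ and all $t\ge t_0$. We use \emph{for large $D$} likewise.

If a $\Td$-learner $h$ learns $L$, then every value $h(x)\ne{?}$ with $x\in L\cup\{\#\}$ is $c$-correct, since $x$ can recur infinitely often. If $L\neq\emptyset$, then some $x\in L$ has such a value, since a text need not contain pauses.

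The next lemma mostly adapts standard simulations \citep{SR84,Fulk90,KS95,KP16,KSS17}.

\begin{lemma}\label{basic}
Statement \textup{(I0)} holds, and $\Psd\Ex^c_\ell=\GEx^c_\ell$. Moreover, $\G$-learners, $\Psd\Ex$-learners and $\SdBc$-learners can effectively be made total.
\end{lemma}
\begin{proof}
To pass from level $C$ to level $W$, replace $p$ by an enumerator of $C_p$ padded with $p$. To make a $\G$-learner $h$ total, output on $\sigma$ its value on the longest prefix on which it halts within $|\sigma|$ steps, or $\ind(\emptyset)$ if there is none. To make an $\SdBc$-learner total, output a program that first computes $h(D)$ and then runs it.

Let $h$ be a total $\G$-learner. Padding $h(\sigma)$ with $\sigma$ gives $\ItBc=\GBc$. In the explanatory case, output on $(D,t)$ the value $h(\sigma)$ for the least $\sigma\in D^{\le t}$ with $h(\sigma\tau)=h(\sigma)$ for all $\tau\in D^{\le t}$, or $\ind(\emptyset)$ if there is none. The chosen $\sigma$ converges to the least locking sequence.

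Given a $\TdBc$-learner $h$, an iterative learner stores the data $D$ by padding and conjectures $D$. It runs $h$ for $|D|$ steps on each element of $D$, and permanently adopts the first value other than ? that it finds. This learner is total. An adopted value is $c$-correct, and on an infinite target some value is adopted. This gives $\TdBc^c_\ell\subseteq\ItEx^c_\ell$ and $\TdBc^c_I\subseteq\ItEx^c_R$.

Given an $\ItEx$-learner $h$ and $D=\{x_1<\dots<x_n\}$, let $p$ be its hypothesis after $x_1\#\cdots x_n\#$. Output $p$ if $h(p,\#)=p$, and $\ind(D)$ otherwise. This succeeds on finite targets. On the ascending text with pauses for an infinite target, $h$ reaches a hypothesis that neither a pause nor any later element changes. That hypothesis is output for large $D$. The remaining inclusions are immediate.
\end{proof}

For separations, it will suffice to defeat one opponent at a time.

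\begin{lemma}\label{tag}
Let $\X,\Y$ be criteria, with $\Y$ not iterative. Suppose that from each learner $g$ one can compute a learner $h_g$ that meets the global requirement of $\X$, with $h_g(\#)={?}$ in the transductive case. Suppose that, whenever $g$ meets the global requirement of $\Y$, the learner $h_g$ $\X$-learns a nonempty decidable language that $g$ does not $\Y$-learn. Then $\X\not\subseteq\Y$.
\end{lemma}
\begin{proof}
Let $g_e$ be the $e$-th learner restricted to column $e$: it is fed $\langle e,x\rangle$ in place of $x$, and its hypotheses are projected from that column. Let $h$ read $e$ off its data, simulate $h_{g_e}$ on the second components, and move the hypotheses into column $e$. Before the first datum it outputs $\ind(\emptyset)$ or ?. An iterative $h$ stores $e$ and the simulated hypothesis by padding. Then $h$ learns the copy in column $e$ of each nonempty language learned by $h_{g_e}$. If the $e$-th learner $\Y$-learned all these copies, then $g_e$ would contradict the assumption.
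\end{proof}

\section{Requiring $C$-Indices in the Presence of Anomalies}\label{levels}

We begin with the classical limits on trading anomalies, whose short proof we include.

\begin{theorem}[\citealp{CL82}]
\textup{(S1)} $\TdEx^{a+1}_A\not\subseteq\GEx^a_W$ and $\TdEx^{2a+1}_A\not\subseteq\GBc^a_W$.
\end{theorem}
\begin{proof}
The constant guess $\N$ puts the class of sets missing at most $k$ numbers into $\TdEx^k_A$. Let $\sigma$ be a locking sequence on $\N$ for an opponent $g$. In the first case, remove from $\N$ any $a+1$ elements of $W_{g(\sigma)}\setminus\content(\sigma)$. In the second, remove any $2a+1$ numbers outside $\content(\sigma)$. On a text for the resulting set that extends $\sigma$, no hypothesis after $\sigma$ is $a$-correct.
\end{proof}

Next we strengthen all three separations in the hierarchy of \citet{B20a}.

\begin{theorem}\label{hier}
\textup{(S2)} $\TdEx^0_R\not\subseteq\GBc^*_A$.
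\textup{(S3)} None of $\ItEx^0_C$, $\TdEx^1_C$ and $\TdEx^0_W$ is contained in $\GBc^*_I$.
\textup{(S4)} $\TdEx^0_W$ is contained in neither $\GBc^a_C$ nor $\GEx^*_C$.
\end{theorem}
\begin{proof}
For (S2) and (S3) we use Lemma~\ref{tag}.

(S2) Let $p$ accept $0$ and answer on each $\langle\sigma,n\rangle+1$ opposite to $g(\sigma)$. Let $h_g$ output $p$ on every number. If $g$ outputs only $C$-indices, then $p$ is a $C$-index, and every hypothesis of $g$ errs infinitely often on $C_p$.

(S3) Assume $g$ is total. We build a program $p$ that accepts $0$ and rejects all odd numbers. Let $T(i)=i$ if $p$ accepts $i$, and $T(i)=\#$ otherwise. At the start of stage $s=\langle n,m\rangle$, all numbers up to $s$ have been decided, so $q=g(T[n])$ can be computed. Let $x$ be the least undecided even number. Wait for $q$ to accept or reject $x$, and at each step of waiting reject the least undecided even number above $x$. If $q$ answers, give the opposite answer on $x$ and start the next stage.

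\emph{Case 1: All stages end.} Then $p$ is a $C$-index, and every hypothesis of $g$ on the text $T$ errs infinitely often on $C_p$.

\emph{Case 2: Some stage does not end.} Then $C_p$ is finite and $p$ diverges only on $x$. The sequence $T[n]$ is over $C_p$, but $q$ is not a $C$-index. So $g$ learns no superset of $C_p$ at level $I$.

In both cases $C_p$ is decidable, $g$ fails on it, and $p$ is $1$-correct for it. An exact enumerator for $C_p$ is also available. This proves the two transductive claims. For the iterative claim, conjecture $p$ until an odd number $2i+1$ appears. From then on conjecture $F\cup\{2i+1\}$, where $F$ is the finite set with code $i$. This learns $C_p$ in Case~1 and a superset of $C_p$ in Case~2.

(S4) The decidable languages $L_e=\{\langle e,x\rangle:x\le|W_e|\}$ form a class in $\TdEx^0_W$ and have uniformly computable texts $T_e$. Suppose that $g$ learns them under either criterion. Then $W_e$ is infinite if and only if there are $n$ and $k$ such that each $g(T_e[m])$ with $m\ge n$ rejects at most $k$ elements of column $e$. This condition is $\Sigma_2$, a contradiction.
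\end{proof}

We now show that the one case omitted from (S4) is a collapse. We need two known devices.

The first is the idea behind Harrington's theorem on $\Bc^*$-learning of functions \citep[see][]{CS83}. Let $M$ be partial computable in $K$. Let $\widehat M(z)$ be the program that, on input $x$, runs $M(z)$ for $x$ steps with the stage-$x$ approximation to $K$, and applies the result, if any, to $x$. Then $\widehat M$ is total and computable. Whenever $M(z)$ is defined and $*$-correct, so is $\widehat M(z)$.

The second abstracts an argument that \citet{DK20} and \citet{B20a} credit to Jain. Fix $(D,t)$ and put $B_\sigma=\{\sigma\tau:\tau\in D^{\le t}\}$. Call $S\subseteq D^{\le2t}$ a \emph{majority} if, for some $\sigma\in D^{\le t}$, it contains $B_\sigma$ and meets $B_{\sigma'}$ for all $\sigma'<\sigma$ in $D^{\le t}$. Any two majorities meet, as one sees from the smaller of their witnesses. If $h$ $\Bc^c$-learns $L$, then for large $(D,t)$ the sequences in $D^{\le2t}$ on which $h$ is $c$-correct form a majority. Indeed, take a locking sequence as the witness. Each of the finitely many smaller sequences over $L$ has an extension over $L$ with a $c$-correct hypothesis.

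The main difficulty is to obtain negative information from enumerators whose errors have no common bound. The next lemma does this by testing the $j$-th candidate for the complement against all sequences with code at most $j$. The text then exposes small false candidates, and a locking sequence exposes large ones.

\begin{lemma}\label{trust}
Let a total learner $h$ $\GBc^*_W$-learn $L$. For $j\in\N$, let $E_j$ be a finite set and $V_j$ any set, and suppose that $E_{j_0}\subseteq L$ and $V_{j_0}=\N\setminus L$ for some $j_0$. Call $j\le t$ \emph{trusted} at $(D,t)$ if $E_j\subseteq D$, $V_j\cap D=\emptyset$, and
\[\text{for each $\sigma\le j$ over $D$ there is $\tau\in D^{\le t}$ with }|V_j\cap W_{h(\sigma\tau)}|\le t.\]
Let $V(D,t)$ be the union of the $V_j$ with $j$ trusted. For large $(D,t)$, this set contains $\N\setminus L$ and has finite intersection with $L$.
\end{lemma}
\begin{proof}
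Fix a locking sequence $\sigma_0$. Let $D\subseteq L$ contain $\content(\sigma_0)$ and an element of each nonempty $V_j\cap L$ with $j<\sigma_0$. If $j<\sigma_0$ is trusted, then $V_j\cap L=\emptyset$. If $j\ge\sigma_0$ is trusted, then $V_j$ has finite intersection with some $W_{h(\sigma_0\tau)}$, which is a finite variant of $L$. Only finitely many $j$ are trusted, so $V(D,t)\cap L$ is finite.

For each of the finitely many $\sigma\le j_0$ over $L$, fix $\tau$ over $L$ with $h(\sigma\tau)$ $*$-correct. Each set $V_{j_0}\cap W_{h(\sigma\tau)}$ is finite. Hence $j_0$ is trusted for large $(D,t)$.
\end{proof}

\begin{theorem}\label{top}
\textup{(I5)} $\GBc^*_W=\GBc^*_C=\Psd\Bc^*_C=\SdBc^*_W$.
\end{theorem}
\begin{proof}
Let $h$ be a total $\GBc^*_W$-learner and $L$ a target. Since $L$ is decidable, Lemma~\ref{trust} applies with $E_j=\emptyset$ and $V_j=W_j$. With oracle $K$ we can determine the trusted indices, and hence an enumerator for $V(D,t)$. Call $\rho\in D^{\le2t}$ \emph{safe} if $W_{h(\rho)}\cap V(D,t)$ is finite. The safe sequences can be enumerated with oracle $K$.

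Define $M(D,t)$ as follows. Enumerate safe sequences until those found form a majority $S$, and put $U=\bigcup_{\rho\in S}W_{h(\rho)}$. Output the program that enumerates $U$ and $V(D,t)$ in parallel, accepts its input if it appears in $U$ first, and rejects it if it appears in $V(D,t)$ first.

Let $(D,t)$ be large. By Lemma~\ref{trust}, $\rho$ is safe exactly when $W_{h(\rho)}\setminus L$ is finite. The sequences with $*$-correct hypotheses are therefore safe. They form a majority, so the search ends, and $S$ contains one of them. Thus both $U\setminus L$ and $L\setminus U$ are finite. As $V(D,t)$ is a finite variant of $\N\setminus L$, the program $M(D,t)$ is $*$-correct. Hence $\widehat M$ is a $\Psd\Bc^*_C$-learner for $L$.

It remains to give a set-driven learner at level $W$. On $D$, enumerate $x$ if $\widehat M(D,|D|)$ accepts $x$ and
\[\text{there is $\sigma\in D^{\le|D|}$ with $|W_{h(\sigma\tau)}|\ge x$ for all $\tau\in D^{\le x}$.}\]
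If $L$ is infinite and $D$ is large, a locking sequence satisfies this condition for all $x$, so the hypothesis is $*$-correct. If $D=L$ is finite, each of the finitely many $\sigma$ has an extension over $D$ on which $h$ names a finite set. Then the condition fails for almost all $x$, and the hypothesis is again $*$-correct.
\end{proof}

We close the section with the difference between levels $R$ and $I$. The second construction also limits partial set-driven learners.

\begin{theorem}
\textup{(S5)} $\TdEx^0_I\not\subseteq\TdBc^*_R$.
\textup{(S6)} $\ItEx^0_I\not\subseteq\SdEx^*_R$ and $\GEx^0_C\not\subseteq\SdEx^*_W$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{tag}.

(S5) On any number, $h_g$ first computes $g(0)$. If $g(0)={?}$, it outputs $\ind(\{0\})$, and $g$ fails on $\{0\}$. Otherwise it outputs a $C$-index for $\{0,1\}$ on $1$, one for $2\N$ on $2$, and ? elsewhere. It learns both sets, but $g(0)$ cannot be $*$-correct for both.

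(S6) Let $p$ accept the even numbers and reject $1$. For $n\ge1$ in turn, put $D_n=C_p\cap[0,2n]$ and compute $g(D_n)$ and $g(D_n\cup\{2n+1\})$. Accept $2n+1$ if the two values differ, and reject it if they agree.

Suppose $g$ is total, so that $p$ is a $C$-index. Let $\mathcal L$ consist of $C_p$ and the sets $D_n\cup\{2n+1\}$ with $2n+1$ rejected. If $g$ learns $C_p$, choose $n\geq 1$ such that $D_n$ contains a locking set. Then $2n+1$ is rejected, since otherwise $g$ would change its mind inside $C_p$. So $g$ names an infinite set on the finite member $D_n\cup\{2n+1\}$ of $\mathcal L$. Hence $g$ does not learn $\mathcal L$.

An $\ItEx^0_I$-learner for $\mathcal L$ conjectures $p$ and runs $p$ on each datum. On a rejected datum $2n+1$ it switches permanently to $D_n\cup\{2n+1\}$. This proves the first claim.

For the second, let $h_g(\sigma)=\ind(\content(\sigma))$ if $p$ rejects an element of $\sigma$ within $|\sigma|$ steps, and $h_g(\sigma)=p$ otherwise. If $g$ is total, then $h_g$ learns $\mathcal L$. If some $g(D)$ is undefined, then $h_g$ learns $D\cup\{1\}$ and $g$ does not.
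\end{proof}

\section{Syntactic versus Semantic Convergence with Anomalies}\label{conv}

\citet{CL82} halve the anomalies of an enumerator by withholding its first few unconfirmed elements. At level $C$ this needs more care, because an error may be a divergence.

\begin{theorem}\label{half}
\textup{(I1)} $\beta\Ex^{2a}_\ell\subseteq\beta\Bc^a_\ell$ for every level $\ell$ and $\beta\in\{\Sd,\Psd,\G\}$.
\end{theorem}
\begin{proof}
Let $p$ be the current hypothesis, $D$ the data, and $t$ the time, with $t=|D|$ for set-driven learners. We modify $p$, and analyze the result once $p$ is final and $D$ is large.

For $\ell\ne C$, let $Z$ be the set named by $p$. List $Z$ in increasing order, or in order of enumeration at level $W$. Conjecture $D\cup Z$ with the first $a$ elements of $Z\setminus D$ removed (all of them, if there are fewer). This operation preserves $C$-indices. Put $F=Z\setminus L$, so $|F|\le2a$. A large $D$ contains $L\setminus Z$ and all elements of $L$ listed before an element of $F$. Then the list of $Z\setminus D$ begins with $F$, and at most $\bigl||F|-a\bigr|\le a$ errors remain.

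For $\ell=C$, call $x\notin D$ \emph{early} if fewer than $a$ numbers $y<x$ outside $D$ are not rejected by $p$. This is a c.e.\ property. The new program accepts $D$. On $x\notin D$ it does the following for $s=t,t+1,\dots$, running $p$ for $s$ steps on $[0,s]$. It rejects if $x$ is seen to be rejected or early. Otherwise, it accepts if $p$ is seen to accept $x$ and to accept more than $2a$ numbers outside $D$.

Let $F$ be the set of numbers outside $L$ that $p$ does not reject, so $|F|\le2a$. A large $D$ contains every element of $L$ that is not accepted or lies below $\max F$. The non-rejected numbers outside $D$ are then those of $F$, followed by those of $L\setminus D$, and the first $a$ of them are early. If $D=L$, the accepting clause never applies, so errors occur only on non-early elements of $F$. If $L$ is infinite, then $t\to\infty$, so the early elements of $F$ are eventually rejected at $s=t$. Also, every non-early element of $L\setminus D$ is accepted. In both cases at most $\bigl||F|-a\bigr|\le a$ errors remain.
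\end{proof}

For the converse direction we use tell-tales in the manner of \citet{Angluin80}; compare \citet{LGZ05} and \citet{B20b}.

\begin{lemma}\label{tell}
Let $(E_i,q_i)_{i\in\N}$ be a computable sequence of finite sets and programs. Suppose that for every $L\in\mathcal L$:
\begin{enumerate}
\item $q_i$ is a $C$-index whenever $E_i\subseteq L$;
\item some $i$ satisfies $E_i\subseteq L\subseteq C_{q_i}$;
\item for every such $i$, the program $q_i$ is $c$-correct for $L$.
\end{enumerate}
Then $\mathcal L\in\SdEx^c_I$. If all $q_i$ are $C$-indices, then $\mathcal L\in\SdEx^c_A$.
\end{lemma}
\begin{proof}
On $D$, output $q_i$ for the least $i\le|D|$ with $E_i\subseteq D\subseteq C_{q_i}$, or $\ind(D)$ if there is none. This is $c$-correct when $D=L$. On an infinite $L$, the choice converges to the least $i$ in condition~2.
\end{proof}

\begin{theorem}\label{back}
\textup{(I2)} For $\ell\in\{A,I\}$, we have $\GBc^a_\ell\subseteq\GEx^{2a}_\ell$ and $\GEx^*_\ell\subseteq\SdEx^*_\ell$.
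\end{theorem}
\begin{proof}
Let $p_0,p_1,\dots$ be the hypotheses of a $\GBc^a_\ell$-learner on a text for $L$. For finite $F$, call $(n,F)$ \emph{refuted} if some $C_{p_m}$ with $m\ge n$ differs from $C_{p_n}\triangle F$ in more than $a$ numbers. At time $t$, take the least pair with $n\le t$ that has no refutation using only $m\le t$ and numbers up to $t$. Such a pair exists, since $(t,\emptyset)$ qualifies. Output a canonical $C$-index for $C_{p_n}\triangle F$. Some pair describing $L$ is never refuted, so the choice converges. The final set is within $a$ of almost all $C_{p_m}$, and thus within $2a$ of $L$.

Now let $h$ be a total $\GEx^*_\ell$-learner. For $i=\langle\sigma,F\rangle$ put $E_i=\content(\sigma)$ and $Z=C_{h(\sigma)}\triangle F$. Let $q_i$ decide the set of $y\in Z$ such that $h(\sigma\tau)=h(\sigma)$ for all $\tau\in(Z\cap[0,y])^{\le y}$. This is a $C$-index whenever $h(\sigma)$ is. If $\sigma$ is locking and $Z=L$, then $C_{q_i}=L$. Suppose $E_i\subseteq L\subseteq C_{q_i}$. If $C_{q_i}$ is finite, it is a finite variant of $L$. Otherwise $\sigma$ is stabilizing on $Z\supseteq L$, hence locking for $L$. Then $Z$ is a finite variant of $L$, and so is $C_{q_i}$. Lemma~\ref{tell} applies.
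\end{proof}

\begin{theorem}
\textup{(I3)} $\SdBc^a_A\subseteq\SdEx^{2a}_A$ and $\SdBc^0_I\subseteq\SdEx^0_C$.
\end{theorem}
\begin{proof}
Let $h$ be an $\SdBc^a_A$-learner. For $i=\langle E,F\rangle$ put $E_i=E$ and $Z=C_{h(E)}\triangle F$. Let $q_i$ decide the set of $y\in Z$ such that, for every $D$ with $E\subseteq D\subseteq Z\cap[0,y]$, the sets $C_{h(D)}$ and $Z$ differ in at most $a$ numbers up to $y$. If $E$ is a locking set and $Z=L$, then $C_{q_i}=L$.

Suppose that $E\subseteq L\subseteq C_{q_i}$ and that $X\subseteq C_{q_i}\setminus L$ has $2a+1$ elements. Choose a finite $D$ with $E\subseteq D\subseteq L$ and $h(D)$ $a$-correct. Then $h(D)$ rejects more than $a$ elements of $X\subseteq Z$. So $q_i$ rejects $\max(D\cup X)$, a contradiction. Lemma~\ref{tell} gives the first inclusion.

Now let $h$ be an $\SdBc^0_I$-learner. For finite $E$, define a program $r(E)$. On input $y$ it goes, in increasing order, through the $z\in C_{h(E)}$ with $\max E<z\le y$, and tests whether $h(C_{h(E)}\cap[0,z))$ accepts $z$. At the first failed test it rejects $y$. If all tests succeed, it answers as $h(E)$ does. On data $D$, output $r(E)$ for the least $E\subseteq D$ such that all $h(D')$ with $E\subseteq D'\subseteq D$ agree on $[0,\max D]$. The set $E=D$ qualifies, and the search halts on subsets of a target.

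If $L$ is infinite, then every non-locking $E\subseteq L$ is disqualified for large $D$. So the choice converges to the least locking set. For this set all tests succeed, and $r(E)$ decides $L$. If $D=L$, then $C_{h(E)}\cap[0,\max D]=D$, and all tests with $z\in D$ succeed. The first test with $z>\max D$, if there is one, consults $h(D)$ and fails. So $r(E)$ decides $D$.
\end{proof}

In the last inclusion, level $C$ cannot be lowered, and a single anomaly on the left leaves no finite bound on the right. The reason is that a learner at level $I$ may suspend all hypotheses that depend on one particular datum.

\begin{theorem}
\textup{(S7)} $\SdBc^0_I\not\subseteq\SdEx^a_I$ and $\SdBc^1_I\not\subseteq\SdEx^a_W$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{tag} and build a set $X$ at times $1,2,\dots$. A number $s$ can enter $X$ only at time $s$, so $X$ is decidable and $0\notin X$. Each stage has two steps.

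\emph{Step 1.} Put the current time $z$ into $X$. Let $D$ be the current $X$, and let $D^-=D\setminus\{z\}$. Add nothing further until $q=g(D)$ is defined.

\emph{Step 2.} Declare $z$ \emph{suspended}. From now on put every time into $X$, while searching for one of the following:
\begin{itemize}
\item[(i)] a finite $D'$ with $D^-\subseteq D'\subseteq X\setminus\{z\}$ such that $g(D')$ is defined and differs from $q$;
\item[(ii)] more than $a$ elements of $X$ that $q$ rejects (used only for the first claim);
\item[(iii)] more than $a$ numbers outside $D$ in the set named by $q$.
\end{itemize}
If (i) or (ii) is found first, release $z$ and start the next stage. If (iii) is found first, halt. Then $z$ stays suspended and nothing more enters $X$.

Let $h_g(E)=\ind(E)$ if $0\in E$. Otherwise $h_g(E)$, on input $x$, simulates the construction up to time $x$. If an element of $E$ is then suspended, it waits until that element is released or the construction has halted, and it rejects in the latter event. In all other cases it answers $\chi_X(x)$.

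\emph{Case 1: Some Step 1 never ends.} Then $h_g$ learns $X=D$ exactly, and $g(D)$ is undefined.

\emph{Case 2: The construction halts.} All hypotheses of $h_g$ are $C$-indices, and $h_g(D)$ decides $D$. By (iii), $g$ fails on $D$.

\emph{Case 3: There are infinitely many stages.} Then $h_g(E)$ decides $X$ for all finite $E\subseteq X$. If $g$ learned $X$, then in some stage $D^-$ would contain a locking set. Neither (i) nor (ii) could be found in that stage, a contradiction.

\emph{Case 4: Some Step 2 never ends.} Then $X$ is infinite, and $h_g(E)$ decides $X$ whenever $0,z\notin E$. The program $q$ names a finite set, and $g(D')$ is $q$ or undefined whenever $D^-\subseteq D'\subseteq X\setminus\{z\}$. So $g$ fails on $X\setminus\{z\}$, which $h_g$ learns at level $I$ with one anomaly. This completes the second claim. For the first claim, $q$ also rejects only finitely many elements of $X$, so it is not a $C$-index. As $g(D^-)$ is $q$ or undefined, $g$ does not learn $D^-\cup\{0\}$ at level $I$. The learner $h_g$ learns this set exactly at level $I$.
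\end{proof}

Semantic convergence becomes stronger than every explanatory criterion once we move to level $C$ or drop the bound on anomalies.

\begin{theorem}
\textup{(S8)} Neither $\SdBc^0_C$ nor $\SdBc^*_A$ is contained in $\GEx^*_W$.
\end{theorem}
\begin{proof}
\citet{CS83} give a class of total computable functions that is $\Bc$-learnable from initial segments, but on which no learner always converges to a program that is correct almost everywhere. Following \citet{CL82}, take the graphs of these functions. A set-driven learner can extract the longest initial segment present in its data, apply the function learner, and convert the result into a program deciding the graph. So the class is in $\SdBc^0_C$. An enumerator for a finite variant of a graph effectively yields a program that computes the function almost everywhere. So the class is not in $\GEx^*_W$.

For the second claim, choose a computable $f$ such that $S=\{e:\exists k\ W_{f(e,k)}\text{ is infinite}\}$ is $\Sigma_3$-complete. We describe languages inside column $e$, identified with $\N$. Include $\N$ if $e\in S$, and all sets $2\N\cup F$ with $F$ finite otherwise. On data $D$ containing $m$ odd numbers, accept the even numbers, and accept an odd $x$ exactly if some $W_{f(e,k)}$ with $k\le m$ has more than $|D|$ elements after $x$ steps. These hypotheses are $C$-indices. They eventually name cofinite sets if $e\in S$, and $2\N$ otherwise. Hence the class is in $\SdBc^*_A$.

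Suppose a total $g$ $\GEx^*_W$-learns it. Then $e\in S$ if and only if $g$ has a stabilizing sequence on column $e$ and, for the least such $\sigma$, the set $W_{g(\sigma)}$ contains infinitely many odd numbers of that column. Indeed, for $e\notin S$ such a $\sigma$ would be locking for $2\N\cup\content(\sigma)$. So $S$ is computable in $\emptyset''$, a contradiction.
\end{proof}

For transductive learners, the known collapse (I4) turns out to depend on both exactness and the level.

\begin{theorem}
\textup{(I4)} $\TdBc^0_A\subseteq\TdEx^0_A$ and $\TdBc^0_C\subseteq\TdEx^0_I$.
\textup{(S9)} $\TdBc^0_R\not\subseteq\TdEx^*_R$, and neither $\TdBc^1_A$ nor $\TdBc^0_W$ is contained in $\TdEx^*_W$.
\end{theorem}
\begin{proof}
(I4) We recall the argument of \citet{B20a,B20b}. We may assume $h(\#)={?}$, since otherwise $h$ learns at most one language. If $h(x)\ne{?}$, replace it by $h(y)$ for the least $y\le x$ that $h(x)$ accepts and that has $h(y)\ne{?}$. Keep $h(x)$ if there is no such $y$. On a target, this always yields the same correct $C$-index. At level $A$ the procedure is total.

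(S9) We use Lemma~\ref{tag}. Let $h_g(i)=p_i$ for $i\in\{0,1\}$, with ? elsewhere. The $C$-index $p_i$ decides $\{i\}$, with one exception. If $g(0)$ and $g(1)$ are first seen at time $s\ge2$ to be the same number, then $p_1$ also accepts every $x\ge s$.

If some $g(i)$ is undefined or ?, then $g$ fails on $\{i\}$, which $h_g$ learns exactly. If the values are the same number, then $g$ fails on $\{0\}$ or on $C_{p_1}$, and $h_g$ learns both exactly. If they are different numbers, then $g$ does not converge on the text $0101\cdots$, while $h_g$ learns $\{0,1\}$ with one anomaly. This proves the claim at level $A$.

At level $W$, both hypotheses can enumerate $\{0,1\}$ once the last case is observed, which removes the anomaly. Against a total $g$, both programs can wait for $g(0)$ and $g(1)$ before answering, and decide $\{0,1\}$ in the last case. This proves the claim at level $R$.
\end{proof}

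\section{Memory Restrictions with Anomalies}\label{memory}

The usual separations between modes of presentation \citep{SR84,Fulk90,JORS99} can be made to withstand anomalies.

\begin{theorem}
\textup{(S10)} $\ItEx^0_A\not\subseteq\TdBc^*_W$, $\SdEx^0_A\not\subseteq\ItEx^*_W$ and $\GEx^0_A\not\subseteq\SdBc^a_W$.
\end{theorem}
\begin{proof}
The class $\{\{0\},\N\}$ is in $\ItEx^0_A$. A transductive learner would need a value on $0$ that is $*$-correct for both members.

For the second claim, let $O=2\N+1$ and let $F$ range over finite subsets of $2\N$. Take $2\N$, the sets $F\cup O$ with $|F|$ even, and the sets $F\cup F'$ with $|F|$ odd and $F'\subseteq O$ finite and nonempty. This class is in $\SdEx^0_A$: conjecture $2\N$ until an odd number appears, and then use the parity of the number of even data. Suppose an iterative learner succeeds. Let $\sigma$ be locking for $2\N$, and let $x\notin\content(\sigma)$ be even. The learner has the same state after $\sigma$ and $\sigma x$, whose contents have sizes of different parity. Started in this state, it therefore $\Ex^*$-learns $O$ and every nonempty finite subset of $O$. But it fails on the content of a locking sequence for $O$, which we may take to be nonempty.

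For the third claim we use Lemma~\ref{tag}. Let $h_g$ conjecture $\N$ while searching for an $n$ with $|W_{g([0,n])}|>n+1+a$, one step per datum. If it finds one, it switches to $[0,n]$, on which $g$ fails. If there is none, then $g$ fails on $\N$.
\end{proof}

It remains to see how far Theorem~\ref{top} extends to set-driven learners at level $C$. The obstacle is to recognize when the data already form a complete finite target.

\begin{theorem}
\textup{(I6)} Each of $\SdBc^a_W$, $\GEx^a_W$, $\GBc^a_C$ and $\GEx^*_C$ is contained in $\SdBc^*_C$.
\textup{(S11)} None of $\TdEx^*_W$, $\GBc^0_W$ and $\GBc^*_A$ is.
\end{theorem}
\begin{proof}
(I6) Let $h$ be a total learner for the class. It suffices to give a map $N$, partial computable in $K$, such that $N(D)$ is $*$-correct for large $D$ on each target. Then $\widehat N$ is the required learner. For $\GEx^*_C$, let $N(D)=h(\sigma)$ for the least $\sigma$ stabilizing on $D$. For large $D$ this is the least locking sequence.

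In the other three cases, take $M$ for the class from the proof of Theorem~\ref{top}. View $h$ as a $\G$-learner where needed. Let $P(D)$ state that every $\sigma\in D^{\le|D|}$ has an extension over $D$ on which $h$ names a finite set. Define $Q(D)$ as follows.
\begin{itemize}
\item For $\SdBc^a_W$: $|W_{h(D)}|>|D|+a$.
\item For $\GEx^a_W$: some $\sigma$ stabilizing on $D$ has $|W_{h(\sigma)}|>|D|+a$.
\item For $\GBc^a_C$: there are $\sigma$ over $D$ and a set $X$ of $2a+1$ numbers outside $D$ such that no $h(\sigma\tau)$ with $\tau$ over $D$ rejects more than $a$ elements of $X$.
\end{itemize}
Both predicates are $\Sigma_2$. If $D$ is itself a target, then $P(D)$ holds and $Q(D)$ fails, because every sequence over $D$ extends to a locking sequence. If the target $L$ is infinite and $D$ is large, then a locking sequence for $L$ shows that $P(D)$ fails and $Q(D)$ holds. In the third case, take $X\subseteq L\setminus D$. So let $N$ semidecide both predicates with oracle $K$. It outputs $\ind(D)$ if $P(D)$ is confirmed first, and $M(D,|D|)$ if $Q(D)$ is.

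(S11) Let the class contain column $e$ if $W_e$ is infinite, and all nonempty finite subsets of that column otherwise. A $\TdEx^*_W$-learner conjectures the set $L_e$ from Theorem~\ref{hier}. A $\GBc^0_W$-learner enumerates $\content(\sigma)$, and the whole column if $|W_e|>|\sigma|$. A $\GBc^*_A$-learner accepts $\langle e,x\rangle$ exactly if $W_e$ has more than $|\sigma|$ elements after $x$ steps.

Suppose $g$ $\SdBc^*_C$-learns the class. Then $W_e$ is finite if and only if, for every nonempty finite subset $D$ of column $e$, the program $g(D)$ is defined and rejects infinitely many elements of that column. This condition is $\Pi_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{psd}]
The explanatory case is in Lemma~\ref{basic}. For $\ell\le I$ and finite $c$, combine that lemma with Theorems~\ref{back} and~\ref{half}. For $\ell\ge C$ and $c=*$, use Theorem~\ref{top}. For $\ell\ge C$ and $c=0$, the result is known \citep{DK20,B20a}: on $(D,t)$, accept, reject or enumerate $x$ when the hypotheses on a majority of sequences do so. For large $(D,t)$ the correct hypotheses form a majority, which meets every other majority.

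Finally, let $\ell\le I$ and $c=*$, and let $h$ be total. Apply Lemma~\ref{trust}, reading $C_{h(\rho)}$ for $W_{h(\rho)}$. For $j=\langle\sigma,F\rangle$, let $E_j=\content(\sigma)$. Let $V_j$ consist of the numbers outside $F$ that $h(\sigma)$ rejects and the numbers in $F$ that it accepts. On input $x$, the hypothesis for $(D,t)$ finds the indices that appear trusted when all enumerations are stopped after $x$ steps. It rejects $x$ if $x\in V_j$ for one of them, and accepts otherwise. For each such $j$ we have $E_j\subseteq D$. So $h(\sigma)$ is a $C$-index whenever $D$ is a subset of a target, and always at level $A$, and the test halts. For almost all $x$, the indices found are exactly the trusted ones. Hence the hypothesis is $*$-correct for large $(D,t)$.
\end{proof}

\section{Completeness of the Map}\label{complete}

All statements of Figure~\ref{map} are now proved. We finish by showing that they decide every comparison.

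\begin{proof}[Proof of Theorem~\ref{main}]
Suppose $\X\subseteq\Y$. We derive this inclusion from (I0)--(I6). Throughout we use that no separation $\X'\not\subseteq\Y'$ can have $\X'\subseteq\X$ and $\Y\subseteq\Y'$.

First normalize both criteria by (I0) and (I4). Replace $\ItBc$ by $\GBc$. Replace level $R$ by $I$ for $\SdBc$, $\GEx$ and $\GBc$. Replace $\TdBc^0_A$ by $\TdEx^0_A$, and each of $\TdBc^0_I$, $\TdEx^0_C$ and $\TdBc^0_C$ by $\TdEx^0_I$. Write $\X=u^c_k$ and $\Y=v^d_\ell$, where the \emph{types} $u$ and $v$ are ordered as in (I0). Call the types $\SdBc$ and $\GBc$ \emph{halving}.

If $d$ is finite, then (S1) gives $c\le2d$ for halving $v$, and $c\le d$ for all other $v$. If $u$ is halving and $c$ is finite, then $\X\supseteq\TdEx^{2c}_A$ by (I1), so the same bounds hold with $2c$ in place of $c$.

\emph{Case 1: $k>\ell$.} By (S2), $\ell\ne A$. Suppose $\ell\in\{R,I\}$. Then (S3) and the normalization force $k=I$ and $\ell=R$, so $v\le\SdEx$. By (S6), $u$ is transductive. By (S5), $v$ is not. Hence (I0) applies.

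Otherwise $\ell=C$ and $k=W$. By (S4), $v$ is halving and $d=*$. If $v=\GBc$, use (I5). If $v=\SdBc$, then (S11) shows that $c$ is finite and $u\ne\GBc$, so (I6) applies.

In the remaining cases, $k\le\ell$.

\emph{Case 2: $v\le\ItEx$.} By (S10), $u\le\ItEx$, and $u$ is transductive if $v$ is. So (I0) applies unless $u=\TdBc$ and $v=\TdEx$. In that event (S9) gives $c=0$ and $k\ne W$. The normalization leaves only $k=R$. Then $\ell\ge I$ by (S9), and (I4) applies.

\emph{Case 3: $v\in\{\SdEx,\GEx\}$.} If $u$ is halving, then (S8) shows that $c$ is finite and $k\in\{A,I\}$. As $2c\le d$, (I2) gives $\X\subseteq\GEx^d_k$. For the other types $u$, this inclusion follows from (I0). This settles $v=\GEx$.

Let $v=\SdEx$. If $u\le\SdEx$, use (I0). Otherwise $k\in\{A,I\}$, by (S8) or (S6). If $d=*$, use (I2). If $d$ is finite, then $u=\SdBc$ by (S10). For $k=A$, use (I3). For $k=I$, (S7) forces $c=0$ and $\ell\ge C$, and (I3) applies again.

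\emph{Case 4: $v$ is halving and $d$ is finite.} By (S10), $u\le v$. If $u$ is halving, then $c\le d$ and (I0) applies. Otherwise $c\le2d$ and (I1) applies.

\emph{Case 5: $v$ is halving and $d=*$.} Here (I0) applies unless $v=\SdBc$ and $u\in\{\GEx,\GBc\}$. In that event, use (I5) if $\ell=W$. If $\ell\le C$, then (S11) shows that $u=\GEx$ or $c$ is finite. Use (I6) if $k=C$, and (I2) if $k\in\{A,I\}$.
\end{proof}

\end{document}
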